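# A Sharp Threshold for Maximal Spreading to Maximize the Service Rate over All Allocations in Large Storage Systems with Scaled Exponential Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** A file is coded with redundancy $m\ge2$ and stored on $N$ nodes, of which a user reaches a random subset. Each node's download time is exponential, with mean proportional to the amount it stores. Earlier work on the service rate of this system compared only quasi-uniform allocations. We compare all allocations. Let $\lambda$ be the expected amount of accessed data, in units of the file size. If $N/m$ is an integer above an absolute constant and $\lambda\ge1$, then maximal spreading is the unique optimal allocation, under both fixed-size and probabilistic access. The threshold is sharp: for fixed $m$ and $\lambda<1$, the rate of maximal spreading vanishes as $N$ grows, and the optimal rate stays bounded. For every system size, we also prove that the best quasi-uniform spreading is monotone in the access parameter, as Peng, Noori and Soljanin conjectured for this service model.

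**Index Terms:** distributed storage, service rate, non-uniform allocations, MDS codes, order statistics.

## I. Introduction

A distributed storage system (DSS) must decide how much coded data to place on each node. Large pieces let a user decode from few nodes, but they take long to download. Small pieces arrive quickly, but many nodes must be reachable.

This choice was first studied for the probability of recovery [4], [6]. Leong, Dimakis and Ho [4] showed that unequal pieces can be strictly better than equal ones. They also showed that maximal spreading is asymptotically optimal when the expected accessed data exceeds the file size. For delays that do not depend on the piece size, they found the best symmetric allocation [5].

The service rate was studied in [2], [3] and most fully by Peng, Noori and Soljanin [1]. Regarding the general problem as intractable, they considered quasi-uniform allocations. For large files they gave sufficient conditions for replication to be, or not to be, the best of these. They conjectured that the best spreading grows as access improves, and eventually becomes maximal. The closest result to ours is [1, Theorem 3]: under fixed-size access at the threshold, maximal spreading is at least as good as replication. In coded computing, Reisizadeh et al. [7] allowed arbitrary loads and proved asymptotic optimality by optimizing the expected data returned by a deadline. We use that quantity too.

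We prove exact optimality against every allocation, down to the threshold itself, for scaled exponential service and large integer $N/m$. The difficulty is that the rate is neither concave nor continuous in the allocation. Near the threshold, an uneven allocation makes some users fail but gives the others spare data, which lets them skip the slowest nodes.

Sec. II gives the model and Sec. III the results. Sec. IV develops bounds for arbitrary allocations. Sec. V establishes the threshold, and Sec. VI treats the conjectures of [1]. Sec. VII concludes.

## II. System Model and Problem Formulation

### A. Storage Model

The file has unit size and the redundancy $m$ is an integer. An *allocation* is a vector $x\in[0,1]^N$ with $\sum_i x_i=m$. A set of nodes recovers the file when it holds at least one unit of data. MDS codes achieve this for rational $x$, and no code needs less. Our upper bounds therefore hold for every code.

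The *$\alpha$ quasi-uniform* allocation puts $1/\alpha$ on each of $m\alpha$ nodes. *Minimal spreading* is $\alpha=1$. When $\beta=N/m$ is an integer, *maximal spreading* is $\alpha=\beta$.

### B. Data Access and Download-Time Models

Under *fixed-size access*, the accessed set $\mathcal A$ is a uniform $r$-subset of the nodes. Under *probabilistic access*, each node is missed independently with probability $p$. The expected accessed data is $\lambda=mr/N$ or $\lambda=m(1-p)$, respectively.

An accessed node $i$ delivers its whole piece at time $x_iE_i/\mu$, where the $E_i$ are independent standard exponentials. This is the *scaled exponential* model of [1]. We set $\mu=1$.

### C. Performance Metric

Let $T_{\mathcal A}\le\infty$ be the time at which one unit has been delivered. As in [1], the service rate is
$$\mu_s(x)=\mathbb E\big[\,1/\mathbb E[T_{\mathcal A}\mid\mathcal A]\,\big].$$
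We write $\mu_s(\alpha)$ for a quasi-uniform allocation. A set of $n$ nodes holding $1/\alpha$ each has rate
$$g_\alpha(n)=\frac{\alpha}{H_n-H_{n-\alpha}}\quad(n\ge\alpha),\qquad g_\alpha(n)=0\quad(n<\alpha),$$
where $H_n$ is the $n$th harmonic number.

## III. Problem Statement and Contributions

We seek the $x$ that maximizes $\mu_s(x)$. In the first three rows below, $m\ge2$ and $\beta=N/m$ is an integer. The constant $\beta_0$ is absolute.

| Access | Assumptions | Conclusion | Theorem |
|---|---|---|---|
| Fixed-size | $\lambda\ge7/5$, $\beta\ge2$ | Maximal spreading is the unique optimum | 1 |
| Fixed-size | $\lambda\ge1$, $\beta\ge\beta_0$ | Maximal spreading is the unique optimum | 2 |
| Probabilistic | $\lambda\ge1$, $\beta\ge\beta_0$ | Maximal spreading is the unique optimum | 3 |
| Both | $\lambda<1$ | The rate is bounded in terms of $\lambda$ alone | 4 |
| Both | Any $N,m$ | The best quasi-uniform $\alpha$ is monotone in $\lambda$ | 5 |

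Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. The symbols $O$ and $o$ refer to $\beta\to\infty$, uniformly in all other parameters. We write $\langle\cdot\rangle$ for the average over a list. Besides textbook inequalities, we use the following facts.

- **(F1)** A convex function of a sample sum has no larger mean without replacement than with replacement [8].
- **(F2)** A concave function of a sum of $n$ independent Bernoulli variables has no smaller mean than under the $n$-trial binomial law with the same mean [9].
- **(F3)** Suppose $z_i\in[0,b]$ and $\sum_{i\in\mathcal A}z_i$ has standard deviation $s>0$. Its standardized distribution function is within $Cb/s$ of the normal one. This is the Berry–Esseen theorem; see [10] for fixed-size access.
- **(F4)** A hypergeometric variable is distributed as a sum of independent Bernoulli variables [11]. Any such sum has a median equal to its mean rounded up or down [12]. Its point probabilities are at most $0.47$ divided by its standard deviation [13].

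## IV. Service Rate Bounds for Arbitrary Allocations

### A. A Given Set of Accessed Nodes

We rescale sizes by $y_i=\beta x_i$. For a list $y=(y_1,\dots,y_n)$ with mean $\bar y$, let $T_i=y_iE_i$. Let $T$ be the time needed to collect $\beta$ units, and let $\tau=\mathbb ET$. The rate of this set is $\beta/\tau$.

Define $\psi_t(y)=y(1-e^{-t/y})$, with $e^{-t/0}=0$. Let $\Phi_j(y)$ be the expected sum of the $n-j$ smallest $T_i$. It is nondecreasing in each $y_i$, and for the all-ones list it equals
$$\phi_j=n-j(1+H_n-H_j).$$

**Lemma 1.** *Suppose $\sum_i y_i\ge\beta$.*

*(a) $\beta\le\sum_i\mathbb E\min(T_i,T)$. In particular, $\tau\ge\beta/n$.*

*(b) For $0\le j\le n$, we have $\beta\le j\tau+\Phi_j(y)$. For every list, $\Phi_j(y)\le\bar y\phi_j$, strictly if $0<j<n$ and $y$ is not constant.*

*(c) If $\tau\le t-\delta$ with $\delta>0$, then $\sum_i\psi_t(y_i)\ge\beta-t^2/\delta$.*

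*Proof.* (a) This is a form of Wald's identity. Let $T^{(i)}$ be the download time without node $i$; it is independent of $T_i$. Replacing $T$ by $T^{(i)}$ changes neither $\min(T_i,T)$ nor the event $\{T_i\le T\}$. Since $\mathbb E\min(T_i,t)=\psi_t(y_i)=y_i\mathbb P(T_i\le t)$, the sum in (a) is the expected data delivered by time $T$.

(b) In (a), bound the terms with the $j$ largest $T_i$ by $T$, and the others by $T_i$. Next, the sum of the $n-j$ smallest $T_i$ is at most their sum over the indices of the $n-j$ smallest $E_i$. The latter has mean $\bar y\phi_j$. In the stated strict case, the two sums differ with positive probability.

(c) Memorylessness gives $\mathbb E(T-s)^+\le\tau\,\mathbb P(T>s)$. Integrating over $s$ yields $\operatorname{Var}T\le\tau^2$. Let $\nu=\#\{i:T_i>t\}$, so $\operatorname{Var}\nu\le\mathbb E\nu$. Since $\min(T_i,T)\le\min(T_i,t)+(T-t)\mathbf 1_{T_i>t}$, part (a) gives
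$$\beta-\sum_i\psi_t(y_i)\le\mathbb E[(T-t)\nu]\le-\delta\,\mathbb E\nu+\tau\sqrt{\mathbb E\nu}\le t^2/\delta.\qquad\blacksquare$$

Let $\gamma_n$ interpolate linearly between the points $(1/\alpha,g_\alpha(n))$, with $\gamma_n(0)=0$ and $\gamma_n=n$ on $[1,\infty)$. Let $\sigma_n(\alpha)$ be its slope on $[\frac1{\alpha+1},\frac1\alpha]$, and put $\sigma_n(0)=0$.

**Lemma 2.** *Every list satisfies $\beta/\tau\le\gamma_n(\bar y/\beta)$. For $1\le\alpha\le n$, with $j=n-\alpha$ and $L=H_n-H_j$,*
$$\sigma_n(\alpha)=\frac{\alpha(\alpha+1)(\alpha-jL)}{L(jL+1)}.\tag{1}$$
*If also $\alpha\ge2$, then*
$$\sigma_n(\alpha-1)=\frac{\alpha(\alpha-1)(\alpha-(j+1)L)}{L((j+1)L-1)}\le\frac{\alpha-1}{\alpha+1}\,\sigma_n(\alpha).\tag{2}$$
*Thus $\gamma_n$ is nondecreasing, and concave on $[\frac1{n+1},\infty)$.*

*Proof.* If $v=\bar y/\beta<1/n$, then $\tau=\infty$. Otherwise take $j=n+1-\lceil1/v\rceil$. The affine function $v\mapsto(1-v\phi_j)/j$ equals $1/\gamma_n$ at the ends of the corresponding linear piece; for $j=n$ it is the constant $1/n$. Its reciprocal is convex, so
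$$(\beta-\bar y\phi_j)/j\ge\beta/\gamma_n(\bar y/\beta).\tag{3}$$
Now apply Lemma 1(b). The two formulas follow from the definition of $g_\alpha$. The inequality in (2) reduces to $L(2j+\alpha+1)\ge2\alpha$, which is the AM–HM inequality. ∎

The next lemma measures the cost of unequal sizes. For a list with mean one, put
$$G(t)=\langle ye^{-t/y}\rangle,\qquad Q_\Lambda=\langle\min(|y-1|,\Lambda)^2\rangle.$$
Let $\omega(z)=z^2$ for $|z|\le1$ and $\omega(z)=2|z|-1$ otherwise. This function is convex, and $\omega(z+z')\le2\omega(z)+2\omega(z')$.

**Lemma 3.** *Let $\bar y=1$.*

*(a) We have $e^tG(t)\ge1$ for $t\ge0$, and $e^tG(t)\ge1+\langle\omega(y-1)\rangle/8$ for $t\ge1$. For $t\ge3$ and $\Lambda\le e^t/t$, we have $e^tG(t)\ge1+tQ_\Lambda/6$.*

*(b) Suppose $e^tG(t)\ge1+\kappa$ for all $t\ge t_0\ge0$, where $0\le\kappa\le1$. If $j\ge1$ and $\frac{j+1}{n+1}\le e^{-t_0}/20$, then $\phi_j-\Phi_j(y)\ge j\kappa/4$.*

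*Proof.* (a) With $z=t(y-1)/y$, we have $e^tG(t)-1=\langle y(e^z-1-z)\rangle$. The term at $y=0$ is read as its limit $t$. Every term is nonnegative. For $t\ge1$, a term is at least $t(y-1)^2/3$ if $y\le1$, and at least $t^2(y-1)^2/(2y)$ if $y\ge1$. If $y>t\ge3$, then $z\ge t-1$ and the term is at least $ye^t/6$. These bounds give (a).

(b) Let $F(t)=\langle e^{-t/y}\rangle=-G'(t)$ and $U\sim\mathrm{Beta}(j+1,n-j)$. Differentiation in $F$ verifies
$$\mathbb E\min(\mathrm{Bin}(n,F),j)=j\,\mathbb E\min(1,F/U).$$
The sum of the $j$ largest $T_i$ is $\int_0^\infty\min(\#\{i:T_i>t\},j)\,dt$. Hence (F2) gives
$$n-\Phi_j(y)\ge j\,\mathbb E\int_0^\infty\min(1,F(t)/U)\,dt=j\,\mathbb E\min_{t\ge0}\,[\,t+G(t)/U\,].$$
The minimum is always at least $1+\ln(1/U)$, whose mean is $(n-\phi_j)/j$.

If $U\le e^{-t_0-2}$, the minimum exceeds this bound by at least $\ln(1+\kappa)\ge\kappa/2$. For $t\ge t_0$ this follows from the hypothesis, and for $t<t_0$ from $t+e^{-t}/U\ge5+\ln(1/U)$. By Markov's inequality, this event has probability at least $1/2$. ∎

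### B. A Random Set of Accessed Nodes

From now on, $y=\beta x$ lists all $N$ nodes and has mean one. The variable $\tau$ refers to the random sublist $y_{\mathcal A}$, and probabilities refer to $\mathcal A$. Thus
$$\mu_s(x)/\beta=\mathbb E[1/\tau]=\int_0^\infty\mathbb P(\tau\le t)\,t^{-2}dt.$$
Write $\mathbb E|\mathcal A|=\beta+d$ with $d\ge0$, and let $Z_t=\sum_{i\in\mathcal A}\psi_t(y_i)$. Lemma 1(c) gives
$$\tau\le t-\delta\ \Longrightarrow\ Z_t-\mathbb EZ_t\ge(\beta+d)G(t)-d-t^2/\delta.\tag{4}$$
We will also use $0\le\psi_t(y)\le\min(y,t)$ and $|\psi_t(y)-\psi_t(1)|\le\min(|y-1|,t)$.

**Lemma 4.** *Fix $\eta>0$. Let $t_1=\ln^3\beta$ and $s^2=\operatorname{Var}Z_{t_1}$. If $s+(\beta+d)G(t_1)\ge(d+1)\beta^\eta$, then for $1\le t_0\le t_1-1$,*
$$\mathbb E[1/\tau]\le\int_0^{t_0}\mathbb P(\tau\le t)\,t^{-2}dt+\frac1{2t_0}+O(\ln^{-3}\beta).$$

*Proof.* It suffices to show $\mathbb P(\tau\le t_1-1)\le\frac12+O(\beta^{-\eta/3})$. Use (4) with $\delta=1$. If $s\ge(d+1)\beta^{\eta/2}$, then (F3) gives the bound $\frac12+C(d+t_1^2)/s$. Otherwise the right side of (4) is at least $(d+1)\beta^\eta/4$ for large $\beta$, and Chebyshev's inequality gives $O(\beta^{-\eta})$. ∎

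In the next lemma, $\beta$ may be any positive integer with $m\beta\le N$.

**Lemma 5.** *Let $\varphi$ count the accessed nodes in a fixed set of $m\beta$ nodes. Suppose $f(n)\le0$ for $n<\beta$ and $f(n)>0$ for $\beta\le n\le m\beta$. If $\mathbb Ef(\varphi)\ge0$ at some $r\ge\beta$ (or $p<1$), then $\mathbb Ef(\varphi)>0$ at every larger $r$ (or smaller $p$).*

*Proof.* Let $P$ and $P'$ be the old and new laws of $\varphi$. For binomial laws, $P'/P$ is strictly increasing; the case $p=0$ is immediate. When $r$ increases by one, the ratio is proportional to $(N-m\beta-r+n)^+/(r+1-n)$ for $n\le r$.

In both cases, some $\rho\ge0$ satisfies $P'(n)\le\rho P(n)$ for $n<\beta$ and $P'(n)\ge\rho P(n)$ for $n\ge\beta$. The latter inequality is strict wherever $P'(n)>0$. Thus $\sum P'f>\rho\sum Pf\ge0$. ∎

## V. Storage Allocation for Large Files with Scaled Exponential Service Time

In Secs. V-A and V-B, $m\ge2$, $\beta=N/m\ge2$ is an integer, and $x$ denotes any allocation other than maximal spreading.

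### A. Fixed-Size Access Model

Let $r=\beta+d$ and $L=H_r-H_d$. Maximal spreading has $\tau=L$, so we must prove $\mathbb E[1/\tau]<1/L$. Put
$$W=\sum_{i\in\mathcal A}(y_i-1),\qquad a=\mathbb EW^+=\mathbb EW^-,\qquad K=(d+1)L=\sum_{i=0}^{\beta-1}\frac{d+1}{d+1+i},$$
$$w_0=\frac{r\beta(K-1)}{(\beta-1)(\beta-K)},\qquad w=\frac{\beta-1}{\beta+1}\,w_0\ge K-1.$$
The concavity in Lemma 2, together with (2) at $\alpha=\beta$, gives
$$L/\tau\le1+W/w_0\quad(W\ge0),\qquad L/\tau\le(1+W/w)^+\quad(W<0).\tag{5}$$

**Theorem 1.** *Under fixed-size access with $r\ge7\beta/5$, maximal spreading is the unique allocation maximizing $\mu_s$.*

*Proof.* The sum $K$ increases with $d$. By convexity and the trapezoid rule,
$$K\ge0.4\beta\ln3.5+\frac5{14}>\frac\beta2+\frac13\ge\frac{\beta^2}{2\beta-1}.$$
This is equivalent to $w_0>r$. Since $W\ge-r$, (5) gives $L/\tau\le1+W/w_0$, strictly when $W<0$. Taking expectations settles the case $a>0$. If $a=0$, then $W=0$ always, and strictness follows from Lemma 1(b) with $j=d+1$. ∎

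Closer to the threshold, we need to control the lower tail of $W$ in terms of $a$.

**Lemma 6.** *Let $r\le0.7N$, $M\ge\max(1,4a)$ and $b>0$. Then*
$$\mathbb E\big[e^{-bW/M}-1+bW/M\big]\le C_b\,a/M,$$
*where $C_b$ depends only on $b$.*

*Proof.* We use Stein's exchangeable pair [14]. Let $z_i=(y_i-1)/M$ and $Z=W/M$. Obtain $Z'$ by swapping a random accessed node with a random unaccessed one. Then $\mathbb E[Z'-Z\mid\mathcal A]=-NZ/(r(N-r))$. If $f$ is the projection onto $[-2,2]$, exchangeability gives
$$\frac{r(N-r)}{2N}\,\mathbb E[(Z'-Z)(f(Z')-f(Z))]=\mathbb E[Zf(Z)]\le4a/M.$$
The integrand on the left is nonnegative. It is at least $\omega(Z'-Z)/2$ when $|Z|\le1$, an event of probability at least $1/2$.

Fix $\mathcal A$, and let $\chi$ be the average of $\omega(z_i-z_j)$ over $i\in\mathcal A$, $j\notin\mathcal A$. Passing through a node on the other side shows that the average within either side is at most $4\chi$. By Jensen's inequality, the average over all pairs is at least $\langle\omega(z)\rangle$. Hence $\chi\ge\langle\omega(z)\rangle/4$ for every $\mathcal A$, and so $r\langle\omega(z)\rangle\le Ca/M\le C$.

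Finally, $e^{-bz}\le1-bz+C_b\,\omega(z)$ for $z\ge-1$. By (F1), $\mathbb Ee^{-bZ}\le\exp(C_b\,r\langle\omega(z)\rangle)$, which proves the lemma. ∎

**Theorem 2.** *There is an absolute constant $\beta_0$ such that, under fixed-size access with $r\ge\beta\ge\beta_0$, maximal spreading is the unique allocation maximizing $\mu_s$.*

*Proof.* By Theorem 1, assume $r<1.4\beta$. Then Lemma 6 applies, $a>0$ and $\tau\ge1/2$. For large $\beta$,
$$1\le\ln\frac{r+1}{d+1}\le L\le1+\ln\frac r{d+1},\qquad w\ge\frac K2\ge\frac{H_\beta}2.$$

*Case 1: $a\le50w/\ln r$.* By (5),
$$w\,(\mathbb E[L/\tau]-1)\le\mathbb E(W^--w)^+-\frac{2a}{\beta+1}.$$
Take $M=200w/\ln r$, $b=400$ and $\theta=b/M$. Then $e^{\theta w}=r^2$, and for $v\ge w$,
$$v-w\le2\theta^{-1}r^{-2}(e^{\theta v}-1-\theta v).$$
Lemma 6 gives $\mathbb E(W^--w)^+\le Ca/r^2<2a/(\beta+1)$, as required.

In the remaining cases, $a>25(d+1)L/\ln r$.

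*Case 2: $d>r^{0.9}$.* Here $a\ge r^{0.89}$. Let $V=r\langle\omega(y-1)\rangle$. Splitting the summands of $W$ according to whether $|y_i-1|\le1$ gives $2a\le\sqrt V+2V$. Thus $V\ge a/2$.

Take $\delta=r^{-0.2}$ and $t=L+2\delta$. Since $re^{-L}\ge d$, Lemma 3(a) gives $rG(t)\ge de^{-2\delta}(1+a/(16r))$. The right side of (4) therefore exceeds $r^{3/4}$. As $\operatorname{Var}Z_t\le rt^2$, Chebyshev's inequality yields
$$\mathbb E[1/\tau]\le\frac1{L+\delta}+2t^2r^{-1/2}<\frac1L.$$

Now assume $d\le r^{0.9}$. Then $L\ge\frac1{12}\ln r$ and $a>2(d+1)$. Lemma 6 with $M=4a$ and $b=1$ gives $\mathbb E(W^-)^2\le Ca^2$. By the Paley–Zygmund inequality, $\mathbb P(W^->a/2)\ge30\eta$ for an absolute $\eta\in(0,1/30)$. On this event, recovery fails.

*Case 3: $a\le(d+1)\beta^\eta$.* Take $j=\lceil(d+1)\beta^{2\eta}\rceil\le r$. If $0\le d+W\le j$, the accessed sizes have mean at least $\beta/r$, and Lemma 1(b) gives
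$$\tau\ge\frac\beta r(1+H_r-H_j)-1\ge(1-25\eta)L.$$
Markov's inequality gives $\mathbb P(d+W>j)\le2\beta^{-\eta}$. Thus
$$\mathbb E[1/\tau]\le\frac{1-30\eta}{(1-25\eta)L}+4\beta^{-\eta}<\frac1L.$$

*Case 4: $a>(d+1)\beta^\eta$.* Since $W\ge Z_{t_1}-\mathbb EZ_{t_1}-rG(t_1)$, we have $a\le s+rG(t_1)$. So Lemma 4 applies, and we take $t_0=L/2+1$.

For $1\le t\le t_0+1$, we have $rG(t)\ge c\sqrt{r(d+1)}\ge2(d+t^2)$ and $\operatorname{Var}Z_t\le rQ_t$. By (4) and Chebyshev's inequality,
$$\mathbb P(\tau\le t-1)\le\frac{4Q_t}{rG(t)^2}\le\frac{Ce^{2t}}{rt}\le\frac Ct\,e^{2(t-t_0)}.$$
The middle step uses Lemma 3(a) for $t\ge3$ and $Q_t\le9$ for $t\le3$. The integral in Lemma 4 is therefore $O(L^{-3})$, and
$$\mathbb E[1/\tau]\le\frac1{L+2}+O(L^{-3})<\frac1L.\qquad\blacksquare$$

### B. Probabilistic Access Model

Conditioning on $|\mathcal A|$ is not enough here. When $|\mathcal A|<\beta$, maximal spreading fails while other allocations may succeed. Appendix A shows that this gain is outweighed at $\lambda=1$. We enlarge $\beta_0$ as needed.

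**Lemma 7.** *If $p=1-1/m$ and $\beta\ge\beta_0$, then $\mu_s(x)<\mu_s(\beta)$.*

**Theorem 3.** *Under probabilistic access with $p\le1-1/m$ and $\beta\ge\beta_0$, maximal spreading is the unique allocation maximizing $\mu_s$.*

*Proof.* Let $f(n)$ be $g_\beta(n)$ minus the rate of $x$ under access to $n$ random nodes. Then $f(n)\le0$ for $n<\beta$, and $f(n)>0$ for $n\ge\beta$ by Theorem 2. Apply Lemmas 7 and 5. ∎

### C. Sharpness of the Threshold

For $\lambda\ge1$, maximal spreading has rate at least $\beta/(2H_\beta)$, by (F4). For $\lambda<1$, its rate is zero under fixed-size access. Under probabilistic access with $m$ and $p$ fixed, its rate then tends to zero as $N\to\infty$, by the Chernoff bound. Minimal spreading always has rate $\lambda$, so the threshold in Theorems 2 and 3 cannot be lowered. Below it, no allocation gains without bound from more nodes.

**Theorem 4.** *Let $\lambda=1-\varepsilon\in(0,1)$. Under either access model, for all $N$, $m$ and $x$,*
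$$\mu_s(x)\le\frac{C}{\varepsilon^2\ln(e/\varepsilon)}.$$

*Proof.* Apply Lemma 1(c) without rescaling, so that $y=x$ and the target is $1$. Put $\Lambda=\ln(e/\varepsilon)$ and $J=\frac\lambda m\sum_ix_ie^{-t/x_i}$. For $t\le\varepsilon/4$, the event $\tau\le t/2$ implies $Z_t-\mathbb EZ_t\ge\varepsilon/2+J$.

Splitting the nodes at size $2t/\Lambda$ gives
$$\frac\lambda m\sum_i\psi_t(x_i)^2\le\frac{2t}\Lambda+tJ\sqrt{e/\varepsilon}.$$
Bernstein's inequality holds in both models by (F1). Since $\psi_t\le t$ and $\varepsilon^2\Lambda\le C\varepsilon^{3/2}$, it yields $\mathbb P(\tau\le t/2)\le\exp(-c\varepsilon^2\Lambda/t)$. Integration gives $\mu_s(x)\le C/(\varepsilon^2\Lambda)+8/\varepsilon$. The theorem follows because $\varepsilon\Lambda\le1$. ∎

## VI. Optimal Quasi-Uniform Allocations

In this section $N\ge m\ge1$ are arbitrary, and maximal spreading means $\alpha=\lfloor N/m\rfloor$. The following lemma, proved in Appendix B, has no restriction on size.

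**Lemma 8.** *Let $1\le\alpha<\beta\le r\le m\beta$. Draw $r$ of $m\beta$ nodes uniformly, and let $X$ count those in a fixed set of $m\alpha$ nodes. Then $\mathbb Eg_\alpha(X)<g_\beta(r)$.*

**Theorem 5 (monotone spreading).** *Suppose $\beta$ is a best quasi-uniform spreading at some $r\ge1$ (or $p<1$). Then every best quasi-uniform spreading at a larger $r$ (or smaller $p$) is at least $\beta$.*

*Proof.* Let $\alpha<\beta$, and place the $m\alpha$ nonempty nodes of one allocation among the $m\beta$ of the other. Let $X$ and $\varphi$ count the accessed nodes in these two sets. Then $\mu_s(\beta)-\mu_s(\alpha)=\mathbb Ef(\varphi)$, where $f(n)=g_\beta(n)-\mathbb E[g_\alpha(X)\mid\varphi=n]$.

By Lemma 8, $f$ has the signs required in Lemma 5. Under fixed-size access, optimality of $\beta$ also forces $r\ge\beta$. Hence $\beta$ strictly beats $\alpha$ once access improves. ∎

This proves part 1 of Conjectures 1 and 2 in [1] for scaled exponential service. Parts 2 and 3 assert that minimal and maximal spreading are optimal beyond certain thresholds.

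- **Fixed-size access.** Minimal spreading is best at $r=1$, and maximal spreading is best at $r=N$ by Lemma 8. When $m\mid N$, Lemma 8 shows that maximal spreading is the best quasi-uniform allocation exactly when $r\ge N/m$.
- **Probabilistic access, minimal spreading.** We have $\mu_s(1)=\lambda$ and $\mu_s(\alpha)\le m\alpha(e\lambda)^\alpha$. So minimal spreading is best for all $p$ above a threshold that depends only on $m$.
- **Probabilistic access, maximal spreading.** For $m\ge2$, there is also a threshold depending only on $m$. Apply Theorem 3 to $m\lfloor N/m\rfloor$ nodes. For the finitely many values $\lfloor N/m\rfloor<\beta_0$, use Lemma 8 at $p=0$ and continuity. For $m=1$, the threshold must depend on $N$, since $\mu_s(\alpha)=\alpha(1-p)^\alpha/H_\alpha$.

## VII. Conclusions and Future Directions

For scaled exponential service, $m\ge2$ and large integer $N/m$, the general allocation problem is solved throughout $\lambda\ge1$. Neither unequal pieces nor a different code improves on an MDS code spread over all nodes. Three questions remain.

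1. *Other system sizes.* We have not computed $\beta_0$, and our proof would give a very large value. Theorem 1 and Lemma 8 suggest that it may be unnecessary. The general optimum for $m\nmid N$ is also open.
2. *Allocations below the threshold.* Theorem 4 bounds the rate but does not identify an optimal allocation.
3. *Other service models.* The conjectures in [1] were also proposed for shifted exponential service, which our results do not cover.

## Appendix A: Proof of Lemma 7

Let $n=|\mathcal A|$. It is binomial, with mean $\beta$ and variance in $[\beta/2,\beta]$. Its point probabilities $\pi_n$ satisfy $\max_n\pi_n=\pi_\beta=\Theta(\beta^{-1/2})$. Put
$$\ell=\tfrac12\ln\beta,\qquad B=\beta^{0.4},\qquad R=\mathbb E[1/\tau],\qquad R^*=\mathbb Eg_\beta(n)/\beta.$$
We must show $R<R^*$.

**Step 1: Reduction to nearly equal sizes.** For $n\ge\beta$,
$$H_n-H_{n-\beta}\le\ell+2+\ln^+\frac{\sqrt\beta}{n-\beta+1}.$$
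The last term has bounded conditional mean, and $\mathbb P(n\ge\beta)\ge1/2$ by (F4). Jensen's inequality gives $R^*\ge1/(2(\ell+C_1))$ for an absolute $C_1$.

Lemma 4 applies with $d=0$ and $\eta=1/3$, because $s^2\ge\frac\beta2(1-G(t_1))^2$. Take $t_0=\ell+C_1+1$. For $1\le t\le t_0+1$, Lemma 3(a) gives $\beta G(t)\ge2t^2$ and
$$\operatorname{Var}Z_t\le\beta(2+2Q_t)\le C\beta e^tG(t).$$
By (4), $\mathbb P(\tau\le t-1)\le Ce^t/(\beta G(t))$. This is $O(\beta^{-0.1})$ for $t\le0.9\ell$. For larger $t$, it is at most $Ce^{2(t-\ell)}/(1+\ell Q_B)$. The part of the integral below $1/2$ is at most $\mathbb E(n/\beta-2)^+=O(1/\beta)$. Therefore
$$R\le\frac1{2(\ell+C_1+1)}+\frac C{\ell^2(1+\ell Q_B)}+O(\ell^{-3}).$$
Thus $R<R^*$ unless $Q_B\le C/\ell$, which we now assume.

Define $u_i=\min(y_i,B)+\langle(y-B)^+\rangle$. This list has mean one and satisfies $|u_i-1|\le B$. Its variance $Q$ satisfies $0<Q\le Q_B\le C/\ell$. Let
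$$S=\sum_{i\in\mathcal A}u_i,\qquad\bar u=S/n,\qquad\Gamma=\gamma_n(\bar u/\beta)/\beta,$$
with $\Gamma=0$ when $n=0$. The lemma follows from the two estimates
$$R\le\mathbb E[\Gamma\mathbf 1_{S\ge\beta}]-cQ/\ell,\tag{6}$$
$$\mathbb E[\Gamma\mathbf 1_{S\ge\beta}]\le R^*+o(Q/\ell).\tag{7}$$

**Step 2: Proof of (6).** Let $h$ count the accessed nodes with $y_i>B$, so $\mathbb Eh\le2\beta Q/B^2$. Call $\mathcal A$ *bad* if $h\ge1$ and either $\tau>B/4$ or $S>1.05\beta$.

Given $i\in\mathcal A$, the sum $S$ has mean $\beta+O(B)$ and variance $\Theta(\beta)$. Chebyshev's and the Cauchy–Schwarz inequalities show that bad sets contribute to $R$ at most
$$\frac4B\,\mathbb Eh+\mathbb E\Big[h\,\frac n\beta\,\mathbf 1_{S>1.05\beta}\Big]=O(\mathbb Eh/B)=O(Q\beta^{-0.2}).$$

Suppose $\mathcal A$ is not bad and $\tau<\infty$. Obtain $u'$ from $u_{\mathcal A}$ by setting these $h$ entries to zero. Bounding their terms in Lemma 1(a) by $\tau$ gives
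$$\beta\le(h+j)\tau+\Phi_j(u').$$
With $j=0$, this shows $S\ge\beta$. Now take $j=n+1-\lceil\beta/\bar u\rceil\le1+n(1-\beta/S)$. If $h\ge1$, then $n\ge\beta/(B+1)$ and $S\le1.05\beta$ give $j\le n/10$, so $\phi_j\ge n/2$. In every case,
$$\Phi_j(u')\le(\bar u-hB/n)\phi_j\le\bar u\phi_j-2h\tau.$$
Averaging this with $\Phi_j(u')\le\Phi_j(u_{\mathcal A})$ and using (3), we obtain
$$\tau\ge\frac1\Gamma+\frac{\bar u\phi_j-\Phi_j(u_{\mathcal A})}{2j}\ge\frac1\Gamma.\tag{8}$$

Consider the event $\mathcal G=\{|n-\beta|\le\beta^{0.51},\ 0\le S-\beta\le\beta^{0.51}\}$. On it, $\bar u=1+o(1)$, $j\le2\beta^{0.51}$ and $c/\ell\le\Gamma\le2$. Let $\hat Q$ be the variance of the list $u_{\mathcal A}/\bar u$. Apply Lemma 3 to this list, with $\Lambda=2B$, $t_0=0.9\ell$ and $\kappa=\min(1,\ell\hat Q/7)$. By (8), sets in $\mathcal G$ that are not bad satisfy
$$1/\tau\le(1/\Gamma+\kappa/10)^{-1}\le\Gamma-c\kappa/\ell^2.$$
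The right side is nonnegative throughout $\mathcal G$. It remains to prove $\mathbb E[\kappa\mathbf 1_{\mathcal G}]\ge c\ell Q$.

Put $X=\frac1\beta\sum_{i\in\mathcal A}(u_i-1)^2$. On $\mathcal G$,
$$\kappa\ge\min(1,\ell X/14)-\ell(S-n)^2/\beta^2,$$
and the subtracted term has mean at most $\ell Q/\beta$. By (F3), $\mathbb P(\mathcal G\mid i\in\mathcal A)=\frac12+o(1)$ uniformly in $i$. Hence $\mathbb E[X\mathbf 1_{\mathcal G}]\ge Q/3$. Also $\mathbb EX^2\le Q^2+B^2Q/\beta\le CQ/\ell$. Now use $\min(1,z)\ge\epsilon z-\epsilon^2z^2$ with a small absolute $\epsilon>0$. This proves (6).

**Step 3: Proof of (7).** Order the nodes at random, and let $W_n$ be the sum of the first $n$ values $u_i-1$. Then $W_n/(N-n)$ is a martingale, and $\zeta_n=W_n/(n\beta)$ is a reverse martingale.

Write $\gamma_n(v)=\sum_{\alpha\ge1}c_{n,\alpha}(v-1/\alpha)^+$, where $c_{n,\alpha}=\sigma_n(\alpha-1)-\sigma_n(\alpha)$. Put $z_\alpha=|1/\alpha-1/\beta|$ and $J_n(\alpha)=\mathbb E(\pm\zeta_n-z_\alpha)^+$, with the plus sign exactly when $\alpha\le\beta$. Since $\mathbb E\zeta_n=0$,
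$$\beta(\mathbb E\Gamma-R^*)=\sum_\alpha D_\alpha,\qquad D_\alpha=\sum_{n\ge1}\pi_nc_{n,\alpha}J_n(\alpha).$$
By Lemma 2, $-\sigma_n(\alpha)\le c_{n,\alpha}\le0$ for $n\ge\alpha$. The only other nonzero coefficient is $c_{\alpha-1,\alpha}\le\alpha^3$.

If $|\alpha-\beta|>\beta/10$, then $J_n(\alpha)\le\mathbb E\zeta_n^2/(4z_\alpha)\le CQ$. By the Chernoff bound, these $\alpha$ contribute at most $CQe^{-c\beta}$ in total.

Fix any other $\alpha$. Put $k=\alpha-1$ and $I_\alpha=\mathbb E[\pm\zeta_k\mathbf 1_{\pm\zeta_k>z_\alpha}]\ge J_k(\alpha)$. For $n\ge k$, we have $\mathbb E[\zeta_n\mid W_k]=\frac{k(N-n)}{n(N-k)}\zeta_k$. Restricting to the event $\{\pm\zeta_k>z_\alpha\}$ and using $k\le0.55N$ gives
$$J_n(\alpha)\ge J_k(\alpha)-C(n-k)I_\alpha/\beta.$$

Let $s_j=\sigma_{\alpha+j}(\alpha)$. With $L=H_{\alpha+j}-H_j$, formula (1) reads
$$s_j=(\alpha+1)\cdot\frac\alpha L\cdot\Big(\frac{\alpha+1}{jL+1}-1\Big).$$
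Each factor increases with $\alpha$ at fixed $j$, since $L/\alpha$ and $(jL+1)/(\alpha+1)$ are averages of nonincreasing sequences. Therefore
$$D_\alpha\le I_\alpha\Big[\Big(\sum_{j\ge0}(\pi_{\alpha+j-1}-\pi_{\alpha+j})s_j\Big)^++\frac C\beta\sum_{j\ge0}\pi_{\alpha+j}(j+1)s_j\Big].\tag{9}$$
We claim that the bracket is at most
$$C\beta^2\Big(\frac1{\ell^2}+\frac{|\alpha-\beta|}{\ell\sqrt\beta}\Big).\tag{10}$$

*Terms with $j\le\beta^{3/4}$.* Here $L\ge c\ell$. So $s_0\le C\beta^3/\ell$, and $s_j\le C\beta^3/(j\ell^2)$ for $j\ge1$. For $n=\alpha+j$,
$$\pi_{n-1}-\pi_n=\pi_n\,\frac{m(n-\beta)-1}{N-n+1}\le C\pi_n\,\frac{|\alpha-\beta|+j}\beta.$$
Together with $\pi_n\le C/\sqrt\beta$ and $\sum\pi_n=1$, these bounds give (10) for such terms.

*Terms with $j>\beta^{3/4}$.* From $L\ge\alpha/(\alpha+j)$ we get $s_j\le C\beta^2(1+\beta/j)$. Since $\sum|\pi_{n-1}-\pi_n|\le C/\sqrt\beta$, the first sum receives at most $C\beta^{7/4}$. The second term receives at most $C\beta\,\mathbb E[n\mathbf 1_{n>\alpha+\beta^{3/4}}]$. This is always $O(\beta^2)$, and it is $O(\beta^{3/2})$ when $|\alpha-\beta|\le\beta^{3/4}/2$. This proves the claim.

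Let $W=W_{\lceil\beta/2\rceil}$. The reverse martingale property gives
$$I_\alpha\le2\,\mathbb E(|\zeta_k|-z_\alpha/2)^+\le C\beta^{-2}\,\mathbb E(|W|-c|\alpha-\beta|)^+.$$
Summing (9) over $\alpha$, we obtain
$$\beta(\mathbb E\Gamma-R^*)\le C\Big(\frac{\mathbb E|W|+\mathbb EW^2}{\ell^2}+\frac{\mathbb E|W|^3}{\ell\sqrt\beta}+Qe^{-c\beta}\Big).$$
By (F1) and Rosenthal's inequality, $\mathbb EW^2\le\beta Q$ and
$$\mathbb E|W|^3\le C\big((\beta Q)^{3/2}+B\beta Q\big)=o(\beta^{3/2}Q).$$
With $\theta=\mathbb P(-\frac12\le W_\beta<0)$, the martingale property gives $\mathbb E|W|\le4\,\mathbb EW_\beta^-\le2\theta+8\beta Q$. Hence
$$\mathbb E\Gamma\le R^*+o(Q/\ell)+C\theta/(\beta\ell^2).$$

Finally, if $n=\beta$ and $\beta-\frac12\le S<\beta$, then $\Gamma\ge1/(3H_\beta)$. So $\mathbb E[\Gamma\mathbf 1_{S<\beta}]\ge c\theta/(\ell\sqrt\beta)$. This absorbs the last term and proves (7). ∎

## Appendix B: Proof of Lemma 8

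The notation here is local. Put
$$k=r-\beta+1,\qquad\epsilon=1-\frac\alpha\beta,\qquad U=X-\alpha+1,\qquad A=\frac{\alpha-1}{k^2}.$$
Then $\bar u=\mathbb EU\in[1,k]$. Write $\operatorname{Var}U=k^2s^2$. Comparison with the binomial variance gives $s^2\le(A+1/k)\epsilon$.

Let $L(u)=\sum_{i=0}^{\alpha-1}1/(u+i)$ and $f(u)=\alpha/L(u)$ for $u>0$, and let $f(u)=0$ otherwise. Then $g_\alpha(X)=f(U)$. Being a harmonic mean, $f$ is increasing and concave on $[0,\infty)$.

Put $L=L(k)$ and $v=(1+k/\alpha)L>1$. From $H_r-H_{r-\beta}\le L+(\beta-\alpha)/(k+\alpha)$, we get
$$f(k)/g_\beta(r)\le1-\epsilon(1-1/v).\tag{11}$$
If $\alpha=1$, then $\mathbb Ef(U)=\bar u\le f(k)$ and we are done. Assume $\alpha\ge2$, and set
$$w=v-1-\frac1k=\frac1\alpha\sum_{i=1}^\alpha\frac{\alpha-i}{k+i}.$$

**A chord bound.** The ratio of consecutive hypergeometric probabilities gives, for any function $h$,
$$\mathbb E[(X-\mathbb EX)h(X)]=\mathbb E\big[b(X)(h(X)-h(X-1))\big],\qquad b(X)=\frac{X(m\beta-m\alpha-r+X)}{m\beta}.$$
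The function $b$ is nondecreasing on the support of $X$, and $\mathbb Eb(X)=k^2s^2$. Let $\pi=\mathbb P(U\le0)$, which is at most $1/2$ by (F4). Taking $h=-U^-$ gives $\mathbb E[U^-(U^-+\bar u)]\le\pi k^2s^2$.

Define $\xi\ge0$ by $\xi(\xi+1)=s^2$. If $\pi>0$, Jensen's inequality yields $\mathbb E[U^-+\bar u\mid U\le0]\le k(1+\xi)$. So in all cases $\mathbb EU^+\le k(1+\pi\xi)$.

At positive integers, $f$ lies on or below the line through its values at $k$ and $k+1$. That line has slope $f(k)/(k(w+1))$. Therefore
$$\frac{\mathbb Ef(U)}{f(k)}\le1+\pi\,\frac{\xi-w}{w+1}.$$
By (11), the lemma holds if
$$\xi\le w+2\epsilon w',\qquad\text{where } w'=(w+1)\Big(1-\frac1v\Big)=w+\frac1{kv}.\tag{12}$$
Since $v\le w+2$,
$$(w+2\epsilon w')^2+(w+2\epsilon w')\ge(8ww'+w+2w')\epsilon\ge(8w^2+3w+1/k)\epsilon.$$
So (12) holds whenever $A\le8w^2+3w$.

**This condition holds for $A\le54$.** Jensen's inequality gives $w\ge\frac{3(\alpha-1)}{2(\alpha+1+3k)}$. We also have
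$$L\ge\ln(A+1/k)+0.577.\tag{13}$$
For $k=1$, this follows from $L=H_\alpha$. For $k\ge2$, it follows from $L\ge\ln(1+\alpha/k)$.

- If $A<1$, then $k\ge2$, and $3w\ge9A/(2(A+2))>A$.
- If $1\le A\le12$, then $w\ge3A/(2(A+5))$. It suffices that $A^2-12.5A+2.5\le0$, which holds on this interval.
- If $12\le A\le54$, then $w\ge L-2\ge z:=\ln A-1.423$. The function $8z^2+3z$ is concave in $A$ on this interval. It exceeds $12.2$ at $A=12$ and $60$ at $A=54$.

**The remaining case.** Suppose $A>54$ and (12) fails. Then $L>4.5$ and $\xi>w>2.56$, so $s>3$. By (F4) and the Cauchy–Schwarz inequality,
$$\mathbb P(U\ge1)\le P:=\frac{s+1}{2s},\qquad\mathbb EU^+\le\frac k2\big(1+\sqrt{1+s^2}\big)\le Pk\big(s+\tfrac12\big).$$
Concavity gives $\mathbb Ef(U)\le Pf(k(s+\frac12))$. Since $-L'(u)\le1/(u-\frac12)$, we have $L(k(s+\frac12))\ge L-\ln2s$. By (11) and $v\ge L$, it suffices to prove
$$(1-P)L+P\epsilon(L-1)>\ln2s.$$

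By (13), $L\ge2\ln s+0.577+\ln(1/\epsilon)$. Use $L-1\ge3.5$ and the inequality $\ln(1/\epsilon)+\theta\epsilon\ge1+\ln\theta$ with $\theta=3.5P/(1-P)$. The left side is then at least
$$\frac{s-1}s\Big(\ln2s+0.72+\frac12\ln\frac{s+1}{s-1}\Big).$$
Since $\frac12\ln\frac{s+1}{s-1}\ge1/s$, this exceeds $\ln2s$ provided $0.72(s-1)+2/3>\ln2s$. That inequality holds for all $s\ge3$. ∎
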